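\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof}.\ }{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\LARGE\textbf{The decision value of nonlinear finite-time consensus: universal approximation with replicated agents}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Agents obeying $\dot x_i=f(\sum_ja_{ij}(x_j-x_i))$ on a fixed connected undirected network agree in finite time if $f$ is continuous, nondecreasing, sign-preserving, and at least of order $|z|^\gamma$ near zero for some $\gamma<1$. We ask what they agree on. Let each node of a given connected undirected graph run finitely many agents, all started at the datum of that node. For every odd $f$ of the above kind, we show that the agents can be linked along the graph so that their decision approximates, uniformly on a compact set, any prescribed monotone affine-equivariant function of the data, such as the median. For power laws these are exactly the functions that can be approximated, while the linear protocol gives only weighted means. One particular non-odd $f$ approximates every monotone translation-equivariant function vanishing at the origin, and no protocol of this form does more. For odd $f$ and bounded data, $O(n^\gamma)$ weakly attached agents can impose an approximate decision on any connected undirected network of $n$ agents. For power laws this order is optimal among weak attachments. The approximation theorems give no bound on the number of agents per node.
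\end{abstract}

\section{Introduction}

There are two basic questions about a consensus protocol: whether the agents agree, and what they agree on. The second is the $\chi$-consensus problem of Olfati-Saber and Murray \cite{OM}. For the linear protocol the decision value is a weighted mean of the initial states. On a connected undirected network it is their plain average, however the agents are linked.

Agreement in finite time can be obtained by passing the linear feedback through a non-Lipschitz function. Wang and Xiao \cite{WX} did this with fractional powers. Shang \cite{Sh} gave general criteria on the nonlinearity that suffice on every digraph with a spanning tree, and fixed-time versions are studied in \cite{GG}. These works answer the first question but do not identify the value reached. It is identified in \cite{WX} for a different protocol, which applies the nonlinearity edge by edge. It is also known for the discontinuous sign protocol on undirected graphs, which selects the midpoint of the extreme initial states \cite{C06}. A separate line of work starts from the desired function and designs a protocol for it. Examples are generalized means \cite{BGP,C08}, the median by discontinuous feedback \cite{FGP}, and functions computed by anonymous automata \cite{HOT}. We know of no description of the decision values that a given continuous finite-time protocol of the type in \cite{Sh} can produce.

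This paper gives such a description, up to uniform approximation on compact sets. Each node of a connected undirected graph holds a datum and may run several agents that start from it. The nonlinearity is given, and only the numbers of agents and their links are chosen.

\begin{itemize}
\item Every common odd nonlinearity that meets the criteria of \cite{Sh} approximates every monotone affine-equivariant function of the data. Regular networks with equal weights suffice. For the power laws of \cite{WX} with a common exponent, nothing else can be approximated (Theorem \ref{t1}).
\item Taken together, the protocols meeting these criteria approximate exactly the monotone translation-equivariant functions that vanish at the origin. A single non-odd nonlinearity already approximates all of them (Theorem \ref{t2}).
\item For a common odd nonlinearity bounded below by a multiple of $|z|^\gamma$ near zero, and data in $[0,1]$, the decision of any connected undirected network of $n$ agents can be taken over by $O(n^\gamma)$ newcomers who follow the same protocol. For the power law $|z|^\gamma$ this order is optimal among weak attachments (Theorem \ref{t3}).
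\end{itemize}

So for these protocols, finite-time convergence comes with the loss of averaging, even approximate averaging. The links alone can turn the same protocol into a median filter, or hand the decision to an arbitrarily small minority. In linear models a group with a small share of the stationary weight has little influence; see \cite{GJ}.

The proof has two parts. First, weakly coupled subnetworks compose their decision functions. This is a nonlinear form of the time-scale aggregation of Chow and Kokotovi\'c \cite{CK}. Second, a convex set that is closed under a nonlinear odd operation at all scales is cut out by inequalities in at most two coordinates. The reduction to two-point conditions recalls the lattice approximation theorem of Kakutani and Stone \cite{St} and the theorem of Baker and Pixley \cite{BP}. Those theorems assume that the maximum and minimum, or a majority operation, are available, and here no such operation is given. The conclusion is similar in spirit to the universality of non-polynomial activation functions \cite{LLPS}.

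Section 2 sets up the problem. Section 3 contains the lemmas and the three theorems. Section 4 gives examples, and Section 5 lists open questions.

\section{Problem formulation}

A network on agents $1,\dots,n$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Its Laplacian is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and the weighted degree of agent $i$ is $\sum_ja_{ij}$. The network is undirected if $a_{ij}=a_{ji}$. We write $\|x\|$ for the maximum norm, $\osc x=\max_ix_i-\min_ix_i$, and $\one=(1,\dots,1)^T$. The agents obey
\begin{equation}\label{sys}
\dot x_i=u_i(x)=f_i\Big(\sum_ja_{ij}(x_j-x_i)\Big),\qquad i=1,\dots,n.
\end{equation}
If $x(t)\to c\one$, we call $c=\chi(x(0))$ the \emph{decision value}, and $\chi$ the decision function. Unless stated otherwise, all $f_i$ equal one function $f$. We use the following assumptions.

\medskip
\noindent\textbf{(A1)}\quad $f$ is continuous and nondecreasing, and vanishes only at $0$, where $f(0)=0$.

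\noindent\textbf{(A2)}\quad There are $c>0$ and $0<\gamma<1$ such that $|f(z)|\ge c|z|^\gamma$ for $|z|\le1$.

\noindent\textbf{(A3)}\quad $f$ is odd.

\medskip
\noindent Assumption (A1) is in force throughout.

\begin{remark}
Put $F(z)=\int_0^zf$. The second criterion of \cite{Sh} asks that $f^2\ge\beta F^a$ on bounded sets, with $\beta>0$ and $0<a<1$. It is equivalent to (A2). Integrating it gives $F(z)\ge c|z|^{2/(2-a)}$, and hence $|f(z)|\ge F(z)/|z|\ge c|z|^{a/(2-a)}$. Conversely, (A2) gives $F\le|zf|\le C|f|^{1+1/\gamma}$ on bounded sets.
\end{remark}

\begin{remark}
Theorem \ref{t1} needs only the following weaker form of (A2).

\smallskip
\noindent\textup{\textbf{(A2$'$)}}\quad For some $\lambda>0$, the ratio $f(\lambda z)/f(z)$ does not tend to $\lambda$ as $z\downarrow0$.
\smallskip

\noindent Indeed, if $f(z/2)/f(z)\to1/2$, then $f(2^{-l})=2^{-l+o(l)}$, which contradicts (A2).
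\end{remark}

A function $\Phi:\R^d\to\R$ is a \emph{rule} if it is nondecreasing in each variable, $\Phi(0)=0$, and $\Phi(\xi+b\one)=\Phi(\xi)+b$ for all real $b$. These are the normalized topical functions of \cite{GaGu}. Since $\xi\le\eta+\max_j(\xi_j-\eta_j)\one$, every rule satisfies
\begin{equation}\label{top}
\Phi(\xi)-\Phi(\eta)\le\max_j(\xi_j-\eta_j)
\end{equation}
(compare \cite{CT}). In particular rules are $1$-Lipschitz, so for them pointwise and locally uniform convergence coincide. A rule is \emph{homogeneous} if $\Phi(a\xi)=a\Phi(\xi)$ for all real $a$, negative values included. The homogeneous rules are thus the monotone affine-equivariant functions.

Now fix a connected undirected communication graph $\G$ with nodes $1,\dots,d$, where node $j$ holds a datum $\xi_j$. A \emph{labelled network} is a network with a map $\pi$ from its agents onto $\{1,\dots,d\}$. Agent $i$ is run by node $\pi(i)$ and starts at $x_i(0)=\xi_{\pi(i)}$. The decision value of a labelled network $\HH$ is written $\chi_\HH(\xi)$.

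A \emph{lift} of $\G$ is a connected undirected labelled network in which every edge joins agents whose labels are equal or adjacent in $\G$. A lift can therefore be run using only the links of $\G$. It is \emph{regular} if it is a simple $D$-regular graph with all weights $1/D$. In that case each agent applies $f$ to the difference between the average of its neighbors and its own state.

We say that $f$ \emph{approximates} $\Phi$ over $\G$ if, for every compact $\Omega\subset\R^d$ and every $\varepsilon>0$, some regular lift $\HH$ satisfies
$$
|\chi_\HH(\xi)-\Phi(\xi)|\le\varepsilon\qquad\text{for all }\xi\in\Omega.
$$
The lift may depend on $f$, $\Phi$, $\Omega$ and $\varepsilon$, but not on the data.

\section{Analysis of the decision value}

We begin with the comparison principle for \eqref{sys}, in a form that allows errors.

\begin{lemma}\label{l1}
Consider any network, directed or not, in which every $f_i$ satisfies (A1).

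\noindent(i) If $x$ is a solution and $\tilde x$ is a $C^1$ curve, then
$$
\max_i(x_i-\tilde x_i)(t)\le\max_i(x_i-\tilde x_i)(0)+\int_0^t\max_i\big(u_i(\tilde x)-\dot{\tilde x}_i\big)\,ds,
$$
and $\|x(t)-\tilde x(t)\|\le\|x(0)-\tilde x(0)\|+\int_0^t\|u(\tilde x)-\dot{\tilde x}\|\,ds$.

\noindent(ii) Solutions exist for all $t\ge0$, are unique, and preserve the componentwise order. The largest state never increases and the smallest never decreases. If all solutions tend to consensus, then $\chi$ is a rule.

\noindent(iii) Let $u^l\to u$ locally uniformly, where all these fields are of the form \eqref{sys} and $u^l$ has decision function $\chi_l$. If the solution of $\dot x=u(x)$ from $x^0$ tends to $x^\infty$, then $\chi_l(x^0)-\chi_l(x^\infty)\to0$.
\end{lemma}

\begin{proof}
(i) At almost every time, the derivative of $\max_i(x_i-\tilde x_i)$ equals $u_i(x)-\dot{\tilde x}_i$ for an index $i$ attaining the maximum. For this index, $x_j-x_i\le\tilde x_j-\tilde x_i$ for all $j$, so $u_i(x)\le u_i(\tilde x)$. This gives the first inequality. The same argument applies to $\max_i(\tilde x_i-x_i)$, and the two together give the second.

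(ii) Local existence is Peano's theorem. The rest follows from (i), because consensus states are constant solutions and $x+b\one$ is a solution whenever $x$ is.

(iii) Let $x^l$ solve the $l$th system from $x^0$. By (i) with $\tilde x=x$, we have $x^l(T)\to x(T)$ for every fixed $T$. Also $\chi_l(x^0)=\chi_l(x^l(T))$, and $\chi_l$ is $1$-Lipschitz. Hence $\limsup_l|\chi_l(x^0)-\chi_l(x^\infty)|\le\|x(T)-x^\infty\|$. Let $T\to\infty$.
\end{proof}

The next lemma allows agents to have masses. What matters is that its constant does not depend on $f$.

\begin{lemma}\label{l2}
Let $L$ be the Laplacian of a connected undirected network on $k$ agents, and let $m_1,\dots,m_k\ge1$. Every solution of
\begin{equation}\label{mass}
\dot X_a=f(Z_a/m_a),\qquad Z=-LX,
\end{equation}
tends to consensus, and reaches it in finite time under (A2). Moreover $\int_0^\infty\|\dot X\|\,dt\le C\osc X(0)$, where $C$ depends only on $L$ and the masses.
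\end{lemma}

\begin{proof}
Let $V=(X^TLX)^{1/2}$, which is comparable to $\osc X$. The entries of $Z$ sum to zero, and they all vanish only at consensus. So there is $c_1>0$, depending only on $L$, such that
\begin{equation}\label{c1}
\max_aZ_a\ge c_1V,\qquad\min_aZ_a\le-c_1V.
\end{equation}
While $V>0$ we have
\begin{equation}\label{en}
V\dot V=-\sum_aZ_af(Z_a/m_a),
\end{equation}
and every term of the sum is nonnegative. The largest speed is attained by an agent that maximizes or minimizes $Z_a/m_a$. For this agent $|Z_a|\ge c_2V$, where $c_2=c_1/\max_bm_b$. Therefore
$$
\dot V\le-c_2\|\dot X\|\le-c_2f(c_2V).
$$
All three assertions follow.
\end{proof}

For masses $m=(m_1,\dots,m_k)$ and $\theta>0$, let $\Gamma^\theta_m$ be the decision function of
\begin{equation}\label{red}
\dot X_a=f\Big(\frac{\theta}{m_a}\sum_{b=1}^k(X_b-X_a)\Big),\qquad a=1,\dots,k.
\end{equation}
We write $\Gamma_k^\theta$ when all masses are $1$.

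\begin{lemma}\label{l3}
Let $\HH_1,\dots,\HH_k$ be connected undirected networks with $m_1,\dots,m_k$ agents and decision functions $\chi_1,\dots,\chi_k$. Choose one agent $i_a$ in each $\HH_a$, and join every two chosen agents by an edge of weight $\theta$. Let $\chi^\theta$ be the decision function of the resulting network. Then, as $\theta\downarrow0$,
$$
\chi^\theta(x^1,\dots,x^k)-\Gamma_m^\theta\big(\chi_1(x^1),\dots,\chi_k(x^k)\big)\to0
$$
locally uniformly in the initial states $x^a$ of the $\HH_a$.
\end{lemma}

\begin{proof}
Both terms are $1$-Lipschitz, so pointwise convergence suffices. Let $E$ be the matrix that assigns the value $X_a$ to every agent of $\HH_a$, and put $X^0=(\chi_a(x^a))_a$. The uncoupled solution tends to $EX^0$. By Lemma \ref{l1}(iii) we may therefore replace the initial state by $EX^0$.

The coupled Laplacian is $L_0+\theta L_1$, where $L_0$ is block diagonal and $L_1$ involves only the chosen agents. The matrix $L_*=E^TL_1E$ is the Laplacian of the complete graph on $k$ vertices. Put
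$$
S=E\operatorname{diag}(m)^{-1}L_*-L_1E.
$$
Since $E^TE=\operatorname{diag}(m)$, we have $E^TS=0$. Thus each column of $S$ sums to zero over each $\HH_a$. Hence there is a matrix $W$ with $L_0W=S$ whose rows $i_1,\dots,i_k$ vanish. Then $L_1W=0$, and as $L_0E=0$ we obtain the exact identity
$$
(L_0+\theta L_1)(E+\theta W)=\theta E\operatorname{diag}(m)^{-1}L_*.
$$

Let $X(t)$ solve \eqref{red} from $X^0$, and put $\tilde x=(E+\theta W)X$. The identity gives $u(\tilde x)=E\dot X$, so $\dot{\tilde x}-u(\tilde x)=\theta W\dot X$. Apply Lemma \ref{l1}(i), and Lemma \ref{l2} with the nonlinearity $f(\theta\,\cdot)$. The coupled solution $x$ from $EX^0$ satisfies
$$
\sup_{t\ge0}\|x(t)-\tilde x(t)\|\le\theta\|W\|\big(\|X^0\|+C\osc X^0\big),
$$
with $W$ and $C$ independent of $\theta$. Since $\tilde x_{i_1}=X_1$ tends to $\Gamma_m^\theta(X^0)$, the lemma follows.
\end{proof}

A \emph{gate} of $f$ is a limit of $\Gamma_k^\theta$ along a sequence $\theta\downarrow0$, for some $k\ge2$. By the Arzel\`a--Ascoli theorem, every such sequence has a convergent subsequence. Gates are symmetric rules, and they are odd if $f$ is odd. Rescaling a solution of \eqref{red} to $\lambda X(t/\lambda)$ shows that $\Gamma_k^{\theta/\lambda}(\lambda X)=\lambda\Gamma_k^\theta(X)$. Hence
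\begin{equation}\label{scale}
\text{if $\Gamma$ is a gate and $\lambda>0$, then $\lambda\Gamma(\cdot/\lambda)$ is a gate.}
\end{equation}

When the initial state takes only two values, \eqref{red} can be integrated with the gap $s$ as the independent variable. For $t\ge0$,
\begin{equation}\label{two}
\Gamma^\theta_{(m_1,m_2)}(0,t)=\int_0^t\frac{f(\theta s/m_1)}{f(\theta s/m_1)-f(-\theta s/m_2)}\,ds.
\end{equation}
Likewise, if $p$ coordinates of $X$ equal $t$ and the other $q$ equal $0$, then
\begin{equation}\label{pq}
\Gamma_{p+q}^\theta(X)=\int_0^t\frac{f(p\theta s)}{f(p\theta s)-f(-q\theta s)}\,ds.
\end{equation}

\begin{lemma}\label{l4}
Under (A2$'$) and (A3), some gate is not linear.
\end{lemma}

\begin{proof}
Suppose that all gates are linear. A symmetric linear rule is the arithmetic mean, so each $\Gamma_k^\theta$ tends to the arithmetic mean as $\theta\downarrow0$. By \eqref{pq}, for all positive integers $p,q$ and all $\delta>0$,
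$$
\frac1\delta\int_1^{1+\delta}\frac{f(p\theta s)}{f(p\theta s)+f(q\theta s)}\,ds\to\frac p{p+q}.
$$
The integrand is at least $f(p\theta)/\big(f(p\theta)+f(q(1+\delta)\theta)\big)$. It follows that
$$
\limsup_{\theta\downarrow0}\frac{f(p\theta)}{f(q(1+\delta)\theta)}\le\frac pq.
$$
Given $\lambda>0$ and a rational $p/q>\lambda$, choose $\delta$ with $p/(q(1+\delta))=\lambda$. Letting $p/q\downarrow\lambda$ gives $\limsup_{z\downarrow0}f(\lambda z)/f(z)\le\lambda$. The same bound for $1/\lambda$ shows that the ratio tends to $\lambda$. This contradicts (A2$'$).
\end{proof}

We now come to the geometric step. A set $K\subset\R^N$ is \emph{closed under a gate} $\Gamma$ if $v^1,\dots,v^k\in K$ implies $(\Gamma(v^1_r,\dots,v^k_r))_{r=1}^N\in K$. Call a nonzero $\nu\in\R^N$ \emph{admissible} if, for every gate $\Gamma:\R^k\to\R$ and all $z^1,\dots,z^N\in\R^k$,
\begin{equation}\label{adm}
\sum_r\nu_rz^r=0\quad\Longrightarrow\quad\sum_r\nu_r\Gamma(z^r)\le0.
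\end{equation}

\begin{lemma}\label{l5}
(i) Let $K\subset\R^N$ be nonempty, compact, convex and closed under all gates. If $\nu\cdot v\le\max_{w\in K}\nu\cdot w$ for every admissible $\nu$, then $v\in K$.

\noindent(ii) Suppose that some gate $\Gamma$ is odd and not linear. Then an admissible $\nu$ has at most two nonzero entries. If it has two, and their ratio is $s$, then $\Gamma(sz)=s\Gamma(z)$ for all $z$.
\end{lemma}

\begin{proof}
(i) For $\delta>0$ put $K_\delta=K+[-\delta,\delta]^N$. Gates are $1$-Lipschitz, so $K_\delta$ is also closed under them. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \cite[Theorem 18.8]{Ro}. Let $p$ be such a point of $K_\delta$, with outer unit normal $\nu$. We show that $\nu$ is admissible.

First, if $\nu\cdot h<0$, then $p+\lambda h\in K_\delta$ for all small $\lambda>0$. Otherwise the ray from $p$ in direction $h$ would miss the interior of $K_\delta$, and separation would give a second supporting hyperplane at $p$.

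Now let $\sum_r\nu_rz^r=0$ and $\tau>0$. For $a=1,\dots,k$ define $h^a\in\R^N$ by $h^a_r=z^r_a-\tau\nu_r$. Then $\nu\cdot h^a=-\tau$, so all the points $p+\lambda h^a$ lie in $K_\delta$ for some $\lambda>0$. Apply to them the map $\lambda\Gamma(\cdot/\lambda)$, which is a gate by \eqref{scale}. Since $\Gamma$ commutes with translations, the resulting point of $K_\delta$ has coordinates
$$
p_r+\lambda\big(\Gamma(z^r)-\tau\nu_r\big).
$$
It lies in the supporting half-space at $p$, so $\sum_r\nu_r\Gamma(z^r)\le\tau$. Letting $\tau\downarrow0$ proves \eqref{adm}.

By hypothesis, $\nu\cdot v\le\max_{w\in K}\nu\cdot w\le\nu\cdot p$ for all such $p$ and $\nu$. Hence $v\in K_\delta$ for every $\delta>0$, and so $v\in K$.

(ii) Replacing every $z^r$ by $-z^r$ shows that \eqref{adm} holds with equality for this gate. For $\nu_r\ne0$ put $G_r(z)=\nu_r\Gamma(z/\nu_r)$. If $\nu_1,\nu_2,\nu_3$ are nonzero, the equality gives
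$$
G_1(z)+G_2(z')=G_3(z+z')\qquad\text{for all }z,z'.
$$
Setting $z=0$ or $z'=0$ shows that $G_1=G_2=G_3$. This function is additive and continuous, hence linear. Then $\Gamma$ is linear, a contradiction. If only $\nu_1$ and $\nu_2$ are nonzero, the equality gives $G_1=G_2$, which is the last assertion.
\end{proof}

Call a network \emph{light} if all its weighted degrees are less than $1$. Given test data $\xi^1,\dots,\xi^N\in\R^d$, let $K$ be the closure of
\begin{equation}\label{K}
\big\{(\chi_\HH(\xi^1),\dots,\chi_\HH(\xi^N)):\ \HH\text{ is a light lift of }\G\big\}.
\end{equation}
This set is compact, because decision values lie between the extreme data.

\begin{lemma}\label{l6}
The set $K$ is closed under all gates, and it contains the point $(\xi^1_j,\dots,\xi^N_j)$ for every $j=1,\dots,d$.
\end{lemma}

\begin{proof}
Let $\Gamma=\lim_l\Gamma_k^{\theta_l}$, and let $\HH_1,\dots,\HH_k$ be light lifts. A light lift can be replaced by any number of copies of itself, with the copies of one agent joined by edges of small weight. The copies move identically, so the decision function does not change. We may thus assume that all $\HH_a$ have the same number $m$ of agents.

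Choose an agent with label $1$ in each $\HH_a$, and join the chosen agents by edges of weight $m\theta_l$. For large $l$ the result is a light lift. By Lemma \ref{l3}, its decision function tends to $\Gamma(\chi_{\HH_1},\dots,\chi_{\HH_k})$. Since $\Gamma$ is continuous, $K$ is closed under $\Gamma$.

For the second assertion, give every edge of $\G$ the weight $w=1/(d+1)$. Attach $M$ new agents with label $j$ to node $j$, each by an edge of weight $w/M$. This is a light lift. The new agents share one state, so the dynamics are \eqref{mass} with masses $(1,\dots,1,M)$, on the graph $\G$ with one pendant edge of weight $w$. At least one of the two agents singled out in \eqref{c1} has mass $1$. So \eqref{en} gives
$$
\dot V\le-c_1\min\{f(c_1V),-f(-c_1V)\},
$$
with $c_1$ independent of $M$. For given $\xi$ and $\eta>0$, the oscillation is therefore at most $\eta$ at some time $T$ independent of $M$. Up to time $T$ the new agents move by at most $T\max_\pm|f(\pm w\osc\xi/M)|$, which tends to zero as $M\to\infty$. Hence the decision value tends to $\xi_j$.
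\end{proof}

\begin{lemma}\label{l7}
The decision function of a light lift is a locally uniform limit of decision functions of regular lifts in which the labels occur in the same proportions.
\end{lemma}

\begin{proof}
By Lemma \ref{l1}(iii) we may assume that the weights are rational. Write $a_{ij}=p_{ij}/D$ with integers $p_{ij}$, where $D$ is so large that $D_i=D-\sum_jp_{ij}\ge2$ for all $i$. Take an even $M>D$, and replace each agent by a class of $M$ agents with the same label. Between classes $i$ and $j$ put a $p_{ij}$-regular bipartite graph. Inside class $i$ put a connected $D_i$-regular graph, for example a circulant one. With all weights $1/D$ this is a regular lift. A solution of the original network, copied to the classes, solves the new system. So the decision functions agree.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t1}
Let $f$ satisfy (A1), (A3), and either (A2) or (A2$'$). Then $f$ approximates every homogeneous rule over every connected undirected graph $\G$. Under (A2), the approximating networks agree in finite time.

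If $f(z)=\sign(z)|z|^\alpha$ with $\alpha>0$ and $\alpha\ne1$, then $f$ approximates a function if and only if that function is a homogeneous rule. For this $f$, allowing arbitrary weighted directed labelled networks that reach consensus yields no further limits.
\end{theorem}

\begin{proof}
Let $\Phi$ be a homogeneous rule. Fix test data $\xi^1,\dots,\xi^N$, let $K$ be the closure of \eqref{K}, and put $v=(\Phi(\xi^r))_r$.

Step 1. \emph{The set $K$ is convex.} Since $f$ is odd, the system \eqref{red} with two unit masses conserves $X_1+X_2$. So the midpoint is a gate. By Lemma \ref{l6}, the closed set $K$ contains the midpoint of any two of its points.

Step 2. \emph{The vector $v$ belongs to $K$.} By Lemmas \ref{l4} and \ref{l5}(ii), an admissible $\nu$ has at most two nonzero entries. Suppose they are among $\nu_1,\nu_2$. By homogeneity and \eqref{top},
$$
\nu\cdot v=\Phi(\nu_1\xi^1)-\Phi(-\nu_2\xi^2)\le\max_j\big(\nu_1\xi^1_j+\nu_2\xi^2_j\big)\le\max_{w\in K}\nu\cdot w.
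$$
The last inequality uses the second part of Lemma \ref{l6}. Lemma \ref{l5}(i) now gives $v\in K$.

Step 3. \emph{Uniform approximation.} Let the test data be an $\varepsilon/4$-net of the compact set $\Omega$, with $N\ge2$. By Step 2, some light lift has error at most $\varepsilon/4$ on the net. Both $\Phi$ and the decision function are $1$-Lipschitz, so the error on $\Omega$ is at most $3\varepsilon/4$. Lemma \ref{l7} gives a regular lift with error at most $\varepsilon$. Finite-time agreement under (A2) is part of Lemma \ref{l2}.

Step 4. \emph{Power laws.} These satisfy (A2$'$) when $\alpha\ne1$. On any network, if $x(t)$ is a solution and $a\ne0$, then $ax(|a|^{\alpha-1}t)$ is a solution. Together with Lemma \ref{l1}(ii), this shows that every decision function is a homogeneous rule. The same is then true of their limits.
\end{proof}

Oddness and homogeneity are features of particular nonlinearities. If $f$ may be chosen, only the restrictions that come from the comparison principle remain.

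\begin{theorem}\label{t2}
There is a strictly increasing $f$ satisfying (A1) and (A2) that approximates every rule over every connected undirected graph $\G$. Conversely, consider labelled networks that reach consensus, directed or not, with possibly different $f_i$ satisfying (A1). Every pointwise limit of their decision functions is a rule.
\end{theorem}

\begin{proof}
The converse follows from Lemma \ref{l1}(ii). We prove the first assertion in three steps.

Step 1. \emph{Construction of $f$.} Put
$$
g_0(z)=z+\sign(z)\min\{|z|,1\},\qquad g_1(z)=\max\{z,2z\},\qquad g_2(z)=\min\{z,2z\}.
$$
These functions are strictly increasing and satisfy $|z|\le|g_e(z)|\le2|z|$. Let $\theta_l=16^{-l^2}$ for $l\ge1$, and define
$$
f(z)=\sqrt{\theta_l}\;g_{l\bmod3}(z/\theta_l)\qquad\text{for }\theta_l/l\le|z|\le l\theta_l.
$$
Use the formula with $l=1$ for all $|z|\ge\theta_1$, interpolate linearly across the gaps, and set $f(0)=0$. The intervals are disjoint, and $2(l+1)\sqrt{\theta_{l+1}}<\sqrt{\theta_l}/l$. So $f$ is continuous and strictly increasing. For $(l+1)\theta_{l+1}\le|z|\le l\theta_l$ we have
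$$
|f(z)|\ge4^{-(l+1)^2},\qquad|z|^{3/4}\le l^{3/4}8^{-l^2}.
$$
Hence (A2) holds with $\gamma=3/4$.

Step 2. \emph{Gates of $f$.} Along $l\equiv e\pmod3$, the functions $f(\theta_lz)/\sqrt{\theta_l}$ tend locally uniformly to $g_e$. Multiplying a nonlinearity by a positive constant only changes the time scale. By Lemma \ref{l1}(iii), the decision function of each complete graph with unit weights and nonlinearity $g_e$ is therefore a gate of $f$. We use four of these gates.

Two agents with $g_0$ give the midpoint, so $K$ is convex. Three agents with $g_0$ give an odd gate $\Gamma$. By \eqref{pq}, $\Gamma(t,0,0)=t/3$ for $0\le t\le1/2$, and $\Gamma(t,0,0)>t/3$ for $t>1/2$. So $\Gamma$ is not linear, and $\Gamma(sz)=s\Gamma(z)$ cannot hold for all $z$ when $s\ne0$ and $|s|\ne1$. Two agents with $g_1$ or $g_2$ give the gates
$$
\Gamma_+=\tfrac23\max+\tfrac13\min,\qquad\Gamma_-=\tfrac13\max+\tfrac23\min.
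$$

Step 3. \emph{Admissible vectors.} By Lemma \ref{l5}(ii), an admissible $\nu$ has one nonzero entry, or two of equal modulus. For $z=(0,1)$ we have $\Gamma_\pm(z)+\Gamma_\pm(-z)=\pm1/3$. So by \eqref{adm}, two nonzero entries cannot have the same sign. Thus $\nu$ is a positive multiple of $e_r$, $-e_r$ or $e_r-e_s$, where the $e_r$ are the coordinate vectors.

Let $\Phi$ be any rule and $v=(\Phi(\xi^r))_r$. For each of these $\nu$, inequality \eqref{top} and $\Phi(0)=0$ give $\nu\cdot v\le\max_j\sum_r\nu_r\xi^r_j$. Lemmas \ref{l5}(i) and \ref{l6} give $v\in K$. We conclude as in Step 3 of Theorem \ref{t1}.
\end{proof}

The last theorem concerns a network that is already given, which we call the \emph{host}. We add newcomers that run the same protocol, leaving the links of the host unchanged.

\begin{theorem}\label{t3}
(i) Let $f$ satisfy (A1)--(A3), let $\Phi:\R^d\to\R$ be a homogeneous rule, and let $\varepsilon>0$. There is a constant $C$ with the following property. To any connected undirected host with $n$ agents, and for any $b>0$, one can add at most $Cn^\gamma$ labelled newcomers such that:
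\begin{itemize}
\item the enlarged network is connected and undirected;
\item the edges between the newcomers and the host have total weight at most $b$;
\item the decision is within $\varepsilon$ of $\Phi(\xi)$, for all data $\xi\in[0,1]^d$ of the newcomers and all initial states of the host in $[0,1]^n$.
\end{itemize}

\noindent(ii) Let $f(z)=\sign(z)|z|^\gamma$ with $0<\gamma<1$. Add $k$ newcomers to a connected undirected host with $n$ agents, in any way that gives a connected undirected network. Let $b$ be the total weight of the edges between the newcomers and the host. Let $R$ be the largest effective resistance between two agents of the host, with the weights as conductances. If the host starts at $0$ and the newcomers start in $[0,1]$, then the decision value is at most
$$
kn^{-\gamma}+Rb.
$$
In particular, if $Rb\le1/4$, raising the decision to $1/2$ requires $k\ge n^\gamma/4$.
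\end{theorem}

\begin{proof}
(i) Assume $\varepsilon\le1$ and put $\eta=\varepsilon/2$. By Theorem \ref{t1} there is a lift $\HH$, with $m$ agents say, whose decision function is within $\eta$ of $\Phi$ on $[0,1]^d$. We attach $J$ copies of $\HH$ one after another, each by a single edge to the host.

By (A2), the infimum of $f(z)/z^\gamma$ over $(0,\delta]$ is positive for every $\delta\le1$. Choose a point $\theta\in(0,\delta]$ at which this ratio is at most twice its infimum. This shows that there are arbitrarily small $\theta$ with
\begin{equation}\label{peak}
f(\theta z)\ge\tfrac12z^\gamma f(\theta)\qquad\text{for }0<z\le1.
\end{equation}

Put $\sigma=(n+Jm)^{-\gamma}/8$. Suppose the current network has $n'\le n+Jm$ agents, and its decision is at distance $\rho\le1$ from $\chi_\HH(\xi)$. Attach the next copy with a weight $\theta$ satisfying \eqref{peak}. By \eqref{two} and oddness, the two-mass system moves the decision towards $\chi_\HH(\xi)$, without passing it, by
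$$
\int_0^\rho\frac{f(\theta s/n')}{f(\theta s/n')+f(\theta s/m)}\,ds\ge\int_0^\rho\frac14\Big(\frac s{n'}\Big)^\gamma ds\ge\sigma\rho^{1+\gamma}.
$$
Take $\theta\le b/J$ so small that the error in Lemma \ref{l3} is at most $\frac12\sigma\eta^{1+\gamma}$ for all initial states with entries in $[0,1]$. The function $\rho-\sigma\rho^{1+\gamma}$ is increasing on $[0,1]$. So the new distance is at most
$$
\max\big\{\eta,\ \rho-\tfrac12\sigma\eta^{1+\gamma}\big\}.
$$
After $J$ steps the distance is at most $\eta$, provided that $J\sigma\eta^{1+\gamma}\ge2$. Take $J=\lceil C'n^\gamma\rceil$. Then $n+Jm\le n(1+(C'+1)m)$, and since $\gamma<1$, the condition holds for a constant $C'$ depending only on $m$, $\eta$ and $\gamma$.

(ii) By monotonicity we may assume that all newcomers start at $1$. Let $L$ be the Laplacian of the whole network, and write vectors as (host, newcomers).

First freeze the host at $0$, by deleting the weights with which its agents listen, and let $z(t)$ be the resulting states of the newcomers. By Lemma \ref{l1}(ii), $0\le z(h)\le z(0)$ for all $h\ge0$, and hence $z(t+h)\le z(t)$. So $z$ decreases to an equilibrium, which is $0$ because the network is connected.

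Write $-L(0,z)=(q,y)$. Then $y\le0$ and $\dot z_j=-|y_j|^\gamma$. Each $q_i=\sum_ja_{ij}z_j$ is nonnegative and nonincreasing. The entries of $L(0,z)$ sum to zero, so
$$
Q:=\sum_iq_i=\sum_j|y_j|,\qquad Q(0)=b,\qquad Q(\infty)=0.
$$

For host agents $i$ and $i'$, the potential of a unit current from $i$ to $i'$ in the whole network, grounded at $i'$, takes values in $[0,R]$. This follows from the maximum principle and Rayleigh's monotonicity law \cite{DS}. Averaging over $i'$ gives a vector $w^i$ with entries in $[0,R]$ and $Lw^i=e_i-(\one/n,0)$. Put
$$
\tilde x=(0,z)+\sum_iq_iw^i.
$$
Then $-L\tilde x=((Q/n)\one,y)$, so $u(\tilde x)=((Q/n)^\gamma\one,\dot z)$. Every entry of $u(\tilde x)-\dot{\tilde x}$ is thus at most $(Q/n)^\gamma-R\dot Q$. Also $x(0)\le\tilde x(0)$ and $\tilde x(t)\to0$. By Lemma \ref{l1}(i), the decision value is at most
$$
n^{-\gamma}\int_0^\infty Q^\gamma dt+Rb.
$$
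Finally, $Q^\gamma\le\sum_j|y_j|^\gamma=-\sum_j\dot z_j$, so the integral is at most $k$.
\end{proof}

\section{Examples}

\noindent\textbf{Example 1.}\quad Consider the first protocol of \cite{Sh} with common parameters,
\begin{equation}\label{ex}
f(z)=a\sign(z)|z|^\gamma+a'z,\qquad a>0,\quad a'\ge0,\quad0<\gamma<1.
\end{equation}

\begin{claim}
Over every connected undirected graph, protocol \eqref{ex} approximates the median, the midrange, every symmetrically trimmed mean, and the median of the pairwise averages of the data. The approximating networks agree in finite time.
\end{claim}

\begin{proof}
The function \eqref{ex} satisfies (A1)--(A3). The listed functions are homogeneous rules, where the median of an even number of values is the average of the middle two. Apply Theorem \ref{t1}.
\end{proof}

A small case shows the mechanism. Take $f(z)=\sign(z)|z|^{1/2}$, let $\G$ be a triangle, and let $\xi=(1,0,0)$. With one agent per node, \eqref{pq} gives the decision
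$$
\frac1{1+\sqrt2}\approx0.414,
$$
so the outlier counts for more than it does in the mean $1/3$.

Now let each node run two agents. Form three pairs with labels $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$, and couple the pairs weakly as in Lemma \ref{l3}. The pairs first settle near $1/2$, $0$ and $1/2$. As the coupling weight tends to zero, the decision tends to
$$
\frac{\sqrt2}{2(1+\sqrt2)}\approx0.293.
$$
The outlier now counts for less than it does in the mean. The linear protocol returns $1/3$ on both networks. By Theorem \ref{t1}, larger networks bring the decision arbitrarily close to the median $0$.

\medskip
\noindent\textbf{Example 2.}\quad A small minority can prevail even when all agents have the same degree and all links have the same weight.

\begin{claim}
Let $f$ satisfy (A1)--(A3), and let $\varepsilon>0$. There is a connected simple $D$-regular network with weights $1/D$ in which at most a fraction $\varepsilon$ of the agents start at $1$, all the others start at $0$, and the decision value is at least $1-\varepsilon$.
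\end{claim}

\begin{proof}
Let the host be a path of $n$ agents with weights $1/4$, started at $0$. Carry out the construction of Theorem \ref{t3}(i) with $d=1$, $\Phi(\xi)=\xi$, $b=1/4$ and accuracy $\varepsilon/2$, taking $\HH$ to be a single agent. Start the newcomers at $1$. They form a fraction $O(n^{\gamma-1})$ of all agents, which is less than $\varepsilon$ for large $n$. With one label for the host and another for the newcomers, the network is a light lift of a single edge. Apply Lemma \ref{l7}.
\end{proof}

\section{Conclusion}

When nodes may run several agents, every common odd protocol meeting the criteria of \cite{Sh} can approximate any monotone affine-equivariant function of the data. For power laws this describes the closure of the set of decision functions exactly. For the whole class of protocols, the closure consists of all monotone translation-equivariant functions vanishing at the origin.

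Several questions remain open. The convexity argument gives no bound on the number of agents or on the settling time needed for a given accuracy. Theorem \ref{t1} does not cover nonlinearities that behave like $z\log^2(1/|z|)$ near zero, since they fail (A2$'$). We also do not know how many newcomers are needed in Theorem \ref{t3} when their links to the host may be arbitrarily strong.

\end{document}
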